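# Short Proofs for Bit Stream Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shawe-Taylor and Zhao showed that layered Bit Stream Neural Networks compute the real functions of $TC_0$ circuits, and deduced sample sizes for learning them. We give short, self-contained proofs of both results. The circuit representation follows from one identity for the majority gate. The sample sizes, with smaller constants, follow from minimising a penalty function and counting monomials. No topology, general position argument or form of Bézout's theorem is assumed. Their accompanying VC dimension bound is recovered up to a doubly logarithmic term per parameter, and we show that it is false as printed.

## 1 Introduction

A boolean circuit fed with independent random bits computes a real function of their probabilities. The main theorem of Shawe-Taylor and Zhao [13, Theorem 4] represents a Bit Stream Neural Network in this way, doubling the depth and at most doubling the number of parameters. Its principal application is a sample size bound for PAC learning [13, Corollary 9]. We prove both from the definitions.

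The only earlier proof of the representation that we know is the original one. It treats three kinds of threshold separately, leaves the weight signs implicit, and in general uses $3d$ parameter streams for a neuron with $d$ inputs. We keep its AND gates and its chain of conditional probabilities, and observe that every neuron is a majority of $2d+1$ AND and NAND gates. This one construction covers all signs and all thresholds with $2d+1$ streams.

The larger saving is in the sample size bound. In [13] this is quoted from [12], which builds on the method of Karpinski and Macintyre [7]. The most direct alternative we know follows Goldberg and Jerrum [6] in using Warren's bound on the sign patterns of polynomials [15]. The textbook proof of such a bound [2] moves the zero sets into general position, counts cells by induction over their intersections, and bounds the components of each intersection by Bézout's theorem. The short argument of Solymosi and Tao [14] also uses Bézout's theorem, and leaves the dependence on the dimension unspecified. The linear algebra proof of Rónyai, Babai and Ganapathy [11] counts zero patterns only. We replace this geometry by Lemma 5 and Proposition 6, which give a bound of Warren's order using first derivatives and a dimension count.

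Two points in [13] need care. First, thresholds must be counted among the weights in the parameter count. Second, the VC dimension bound [13, Corollary 7] cannot be proved as printed, so we prove a corrected version. Section 5 gives a counterexample for each point. The main proofs do not depend on that section.

## 2 Definitions

We write $[P]$ for the truth value, 0 or 1, of a statement $P$. A *threshold gate* tests whether the number of 1's among its inputs reaches a fixed value. AND and the majority function MAJ are examples. A $TC_0$ family consists of circuits of threshold and NOT gates with polynomial size and constant depth. As usual, negations do not count towards the depth.

**Definition 1** *If a circuit $C$ computes $f_C:\{0,1\}^t\to\{0,1\}$, its real function is*

$$g_C(z)=\sum_{\alpha\in\{0,1\}^t}f_C(\alpha)\prod_{i=1}^t z_i^{\alpha_i}(1-z_i)^{1-\alpha_i}.$$

For $z\in[0,1]^t$ this is the probability that $C$ outputs 1 on independent bits of probabilities $z_i$. We split $z=(x,w)$ into $n$ *inputs* and $\ell\ge1$ *parameters*. For fixed $x$, the formula is a polynomial in $w$ of degree at most $\ell$.

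## 3 Bit Stream Networks as Majority Circuits

**Definition 2** *A bit stream neuron with $d$ inputs has weights $\sigma_i\mu_i$, where $\sigma_i=\pm1$ and $\mu_i\in[0,1]$, and an arbitrary distribution $\phi$ on $\{-d,\dots,d\}$. On receiving bits $y_1,\dots,y_d$, it draws bits $u_i$ of probabilities $\mu_i$ and a threshold $\theta$ from $\phi$, and outputs*

$$\Big[\sum_{i=1}^d\sigma_iu_iy_i\ge\theta\Big].$$

*All draws, over all neurons and cycles, are independent of each other and of the network's inputs.*

This is the AND-SBSN of [13]. A network is *layered* if it is feedforward and its connections join adjacent layers only. An output bit then depends on a single cycle of each neuron and each input, so it suffices to study one pass through the network. The network's *function* maps $x\in[0,1]^n$ to the probability of output 1 on independent input bits of probabilities $x_i$. A network with $E$ connections and $N$ neurons has $W=E+N$ weights, each threshold counting as one.

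**Theorem 3** *The function of a layered network of depth $L$, with $n$ inputs and $W$ weights, is $g_C(\cdot,w)$ for some $w\in[0,1]^\ell$ and a circuit $C$ of depth $2L$ with $n$ inputs, $2W$ threshold gates and $\ell=2E+N\le 2W$ parameters. The circuit depends only on the connections and their signs. In particular, a family of networks of constant depth and polynomial size gives a $TC_0$ family.*

**Proof**: If exactly $T$ of the bits $a_1,\dots,a_d$ are 1, and $b_0\le\dots\le b_d$ are bits, then

$$\mathrm{MAJ}(a_1,\dots,a_d,b_0,\dots,b_d)=b_T. \tag{1}$$

Indeed, $b_T=1$ gives at least $T+(d-T+1)$ ones, and $b_T=0$ gives at least $(d-T)+(T+1)$ zeros.

Take a neuron with $\nu$ negative weights. Let $a_i$ be the AND of $u_i$ and $y_i$ if $\sigma_i=1$, and their NAND otherwise. The neuron's signed sum is $T-\nu$, so it outputs 0 with conditional probability $q_T$, where $q_k=\Pr(\theta>k-\nu)$. The $q_k$ are non-increasing, so we may take parameter bits $r_0,\dots,r_d$ of probabilities $q_0,\ q_1/q_0,\ \dots,\ q_d/q_{d-1}$, reading $0/0$ as 0. The bits

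$$b_k=\mathrm{NAND}(r_0,\dots,r_k)$$

are non-decreasing, and $\Pr(b_k=0)=q_k$. Hence, on every input $y$, the depth two circuit (1) has the same output distribution as the neuron. It has $2d+2$ threshold gates and $2d+1$ parameters.

Replace every neuron in this way, each with its own parameter bits. In both the network and the circuit, the outputs of a layer are conditionally independent given the preceding layer. Their joint distributions therefore agree, layer by layer. ∎

Identity (1) is the boolean case of the median with added fixed votes, familiar from voting theory [9].

## 4 Sign Patterns and Sample Sizes

The results of this section hold for arbitrary circuits.

**Definition 4** *Fix circuits $C_1,\dots,C_s$, each with $n$ inputs and $\ell$ parameters, and a boolean formula in $s$ tests. The $i$-th test is $g_{C_i}(x,w)>c_i$ or $g_{C_i}(x,w)\ge c_i$, for a fixed real $c_i$. Let $H$ be the class of functions of $x\in\mathbb R^n$ obtained as $w$ ranges over $\mathbb R^\ell$. Let $\Pi(m)$ be the largest number of labellings that $H$ induces on $m$ points.*

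This includes the classes $H_s(\mathcal F_{\mathcal C})$ of [13]. To bound $\Pi(m)$ we make each labelling produce a solution to a system of the following kind.

**Lemma 5** *If $R_1,\dots,R_\ell$ are real polynomials of degree less than $t$, then the system $w_j^t=R_j(w)$, $1\le j\le\ell$, has at most $t^\ell$ solutions in $\mathbb R^\ell$.*

**Proof**: Let $X$ be a finite set of solutions. By interpolation, every function $X\to\mathbb R$ is given by a polynomial. Replacing a factor $w_j^t$ of a monomial by $R_j$ lowers its degree and preserves its values on $X$. So the $t^\ell$ monomials with all exponents below $t$ span $\mathbb R^X$, and $|X|\le t^\ell$. ∎

**Proposition 6** *Let $p_1,\dots,p_M$ be real polynomials of degree at most $d$ on $\mathbb R^\ell$. The pattern $([p_i(w)>0])_{i\le M}$ takes at most $(6d\lceil M/\ell\rceil+3)^\ell$ values.*

**Proof**: Let $V$ contain one point for each pattern. Replace every $p_i$ by $\lambda p_i-1$ for a large $\lambda$. This preserves the patterns on $V$ and makes $|p_i|\ge1$ there. Divide the polynomials into $\ell$ groups of at most $\lceil M/\ell\rceil$, and let $Q_k$ be the product of the $k$-th group (1 if it is empty). Each $Q_k$ has degree at most $D=d\lceil M/\ell\rceil$. Put

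$$\Phi(w)=\sum_{k=1}^{\ell}\max\big(0,\,1-|Q_k(w)|\big)^2+\eta\sum_{j=1}^{\ell}w_j^{2D+2}.$$

The first sum vanishes on $V$, so we can choose $\eta>0$ with $\Phi<1$ on $V$. Note that $\Phi\ge1$ wherever some $p_i$ vanishes, and that $\Phi(w)\to\infty$ as $|w|\to\infty$.

For $v\in V$, let $v^*$ minimise $\Phi$ on the closed set $\{w: p_i(v)p_i(w)\ge0\text{ for all }i\}$. Since $\Phi(v^*)<1$, no $p_i$ vanishes at $v^*$. Thus $v^*$ is an interior point and has the same pattern as $v$. In particular, the points $v^*$ are distinct.

No $Q_k$ vanishes at $v^*$, so $\Phi$ is differentiable there and its gradient is zero. That is, $v^*$ solves

$$(D+1)\,\eta\,w_j^{2D+1}=\sum_{k=1}^{\ell}\tau_k\big(1-\tau_kQ_k(w)\big)\frac{\partial Q_k}{\partial w_j}(w),\qquad 1\le j\le\ell,$$

where $\tau_k$ is the sign of $Q_k(v^*)$ if $|Q_k(v^*)|<1$, and $\tau_k=0$ otherwise. There are $3^\ell$ choices of $\tau$. For each, the right hand sides have degree at most $2D$, so Lemma 5 allows at most $(2D+1)^\ell$ solutions. Hence $|V|\le(6D+3)^\ell$. ∎

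Several ingredients here are old. Counting regions by critical points is classical [8], multiplying the polynomials in groups is a device of Alon [1], and adding high powers of the variables to make the critical equations reducible is standard in algorithmic real geometry [3]. The step we have not seen before is the truncated penalty, which does the work of both general position and the induction over intersections.

**Corollary 7** *We have $\Pi(m)\le(6\ell\lceil sm/\ell\rceil+3)^\ell$, and the VC dimension of $H$ is less than*

$$\ell\big(\log_2(s\ell)+\log_2\log_2(2s\ell)+7\big).$$

**Proof**: The test $g\ge c$ is the negation of $c-g>0$. So a labelling of $m$ points is determined by the pattern of $sm$ polynomials in $w$ of degree at most $\ell$, and Proposition 6 gives the first claim.

Put $\lambda=\log_2(2s\ell)\ge1$ and $u=\lceil\log_2(64s\ell\lambda)\rceil$. Then $u\le\lambda+\log_2\lambda+6\le7\lambda$, so $6s\ell u+3\le45s\ell\lambda<2^u$. Hence $\Pi(\ell u)<2^{\ell u}$, and no set of $\ell u$ points is shattered. ∎

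To pass to sample sizes we use the double sample and random swaps of Vapnik and Chervonenkis, as in [4]. Taking an expectation over the second sample, in the spirit of [5, 10], removes the need for a binomial tail estimate. The events involved are built from projections of Borel sets, and so are measurable for the completed measure.

**Lemma 8** *Draw $m$ labelled examples independently from a fixed distribution. The probability $P$ that some $h\in H$ with error at least $\epsilon$ classifies them all correctly is at most $\Pi(2m)(1+\epsilon)^{-m}$.*

**Proof**: Draw $m$ further examples. Each $h$ has a vector in $\{0,1\}^{2m}$ marking its mistakes, and at most $\Pi(2m)$ distinct vectors occur. Give a vector with $r$ ones the weight $2^r$. Let $Z$ be the total weight of the distinct vectors that occur and have first half zero.

Swap examples $i$ and $m+i$ with probability $1/2$, independently for each $i$. This preserves the distribution of the sample. A given vector with $r$ ones ends with first half zero with probability at most $2^{-r}$. Hence $\mathbb EZ\le\Pi(2m)$.

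Now fix a first half on which some $h$ of error at least $\epsilon$ makes no mistake. Then $Z\ge2^r$, where $r$ counts the mistakes of this $h$ on the second half, and $\mathbb E\,2^r\ge(1+\epsilon)^m$ by independence. Hence $\mathbb EZ\ge P(1+\epsilon)^m$. ∎

**Theorem 9** *Let $0<\epsilon,\delta<1$ and*

$$m\ge\frac1{\epsilon(1-\epsilon)}\left[2\ell\ln\frac{6\sqrt{s\ell}}{\epsilon}+\ln\frac1\delta\right].$$

*With probability at least $1-\delta$, every $h\in H$ consistent with $m$ independent examples from a fixed distribution has error less than $\epsilon$.*

**Proof**: Since $m\ge\ell$, Corollary 7 and the inequality $t\le e^t$ give

$$\Pi(2m)\le(18sm)^\ell=\left(\frac{36s\ell}{\epsilon^2}\cdot\frac{\epsilon^2m}{2\ell}\right)^\ell\le\left(\frac{36s\ell}{\epsilon^2}\right)^\ell e^{\epsilon^2m/2}.$$

As $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$, Lemma 8 yields $P\le(36s\ell/\epsilon^2)^\ell e^{-\epsilon(1-\epsilon)m}\le\delta$. ∎

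The sample size in [13, Corollary 9] is

$$\frac1{\epsilon(1-\sqrt\epsilon)}\left[2\ell\ln\frac{4e\sqrt{s(n+\ell)}}{\epsilon}+\ln\frac{2\ell/(\ell-1)}{\delta}\right].$$

This is larger term by term, so that result follows. By Theorem 3, our bound applies to Bit Stream Neural Networks with $\ell\le2W$. If the signs are also learnt, apply it to each of the at most $2^\ell$ choices of signs, with $\delta/2^\ell$ in place of $\delta$. The constant 6 becomes $6\sqrt2$, which is still below $4e$.

## 5 Two Counterexamples

We first justify counting thresholds as weights. Theorem 3 needs at most $2E$ parameters when the thresholds are fixed, since then every $r_k$ is constant. The same holds when all signs are positive, since then $r_d=0$. In general, no construction achieves $2E$.

**Proposition 10** *Some neuron with three inputs has a function that is not $g_C(\cdot,w)$ for any circuit with three inputs and six parameters.*

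**Proof**: Take the signs $(+,+,-)$. The function of the neuron is

$$\sum_{k=0}^3c_k\,e_k(\mu_1x_1,\ \mu_2x_2,\ 1-\mu_3x_3),$$

where $e_k$ is the elementary symmetric polynomial and the $c_k$ are determined by $1-q_T=\sum_kc_k\binom Tk$ for $0\le T\le 3$. Every sequence $1>q_0>\dots>q_3>0$ occurs, so the possible $(c,\mu)$ include a non-empty open subset of $\mathbb R^7$.

Let $A_S$ be the coefficient of $\prod_{i\in S}x_i$. Expanding gives

$$A_3\mu_1+A_1\mu_3=-A_{13},\qquad A_3\mu_2+A_2\mu_3=-A_{23},\qquad A_{23}\mu_1+A_{12}\mu_3=-A_{123}.$$

As a linear system in $\mu$, this has determinant $c_1(c_1c_3-c_2^2)\mu_1\mu_2\mu_3^2$. So, outside a null set, $\mu$ and then $c$ are fixed rational functions of the $A_S$.

For a circuit with six parameters the $A_S$ are polynomials in $w\in\mathbb R^6$. Apart from that null set, the pairs $(c,\mu)$ it represents therefore lie in the image of a rational map from $\mathbb R^6$ to $\mathbb R^7$, which has measure zero. As there are only finitely many boolean functions of nine bits, almost no pair is represented. ∎

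Next we show that the term $\log_2\log_2(2s\ell)$ in Corollary 7 cannot be replaced by a constant.

**Proposition 11** *For every $s$, some class as in Definition 4 has VC dimension greater than the bound $1+\ell(1+\log_2(n+\ell)+17\log_2s)$ of [13, Corollary 7].*

**Proof**: We use a single test $g_C>1/2$, with a formula that ignores the others. Fix an integer $a>2+17\log_2s$. Let $k$ be a large power of 2, and put $K=2^ak$, $m=k\log_2K$ and $G=\{1,\dots,K\}^k$, so that $|G|=2^m$.

*A map with large image.* For each $i\le m$, choose $t_i\in G$ and $f_i:\{0,1\}^k\to\{0,1\}$ uniformly and independently. Define $F:G\to\{0,1\}^m$ by

$$F_i(z)=f_i\big([z_1\ge t_{i1}],\dots,[z_k\ge t_{ik}]\big).$$

Let $u=\|z-z'\|_1/K$. The arguments of $f_i$ at $z$ and $z'$ agree with probability $\prod_j(1-|z_j-z_j'|/K)\le e^{-u}$. Hence

$$\Pr\big(F(z)=F(z')\big)\le\left(\frac{1+e^{-u}}2\right)^m.$$

Put $\lambda=\sqrt{\ln k}\ge2$. For $u\ge\lambda$ the right side is at most $2^{-m}\exp(me^{-\lambda})$. For $u\le\lambda$ it is at most $e^{-mu/(2\lambda)}$, because $\ln((1+e^{-u})/2)$ is convex, vanishes at 0 and is below $-1/2$ at $\lambda$. The sum over $z'$ is therefore at most

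$$B=\exp(me^{-\lambda})+\Big(\sum_{r\in\mathbb Z}e^{-\beta|r|}\Big)^k,\qquad\text{where }\ \beta=\frac m{2\lambda K}\ge\frac{\lambda}{2^{a+1}}.$$

Both $e^{-\lambda}$ and $e^{-\beta}$ decay faster than any power of $1/\ln k$, so $\ln B=o(k/\ln k)$.

Fix an $F$ with at most $2^mB$ ordered pairs satisfying $F(z)=F(z')$. By the Cauchy–Schwarz inequality, $|F(G)|\ge2^m/B$. Then $\lceil mB\rceil$ random translates $F(G)\oplus y_\rho$ fail to cover $\{0,1\}^m$ with probability at most $2^me^{-m}<1$. Fix translates that cover it.

*The circuit.* The parameter bits of $C$ are $v\in\{0,1\}^k$ and the binary digits of an index $\rho$. Its input bits are $\xi\in\{0,1\}^k$, the binary digits of an index $i$, and one bit of probability $1/2$. If $v_j\ne\xi_j$ for all $j$, it outputs $f_i(v)\oplus(y_\rho)_i$. Otherwise it outputs the bit of probability $1/2$. Its behaviour on unused indices is arbitrary.

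The $i$-th input point fixes the index $i$ and gives $\xi_j$ odds $(2k)^{2t_{ij}}$ of being 1. To obtain the labelling $F(z)\oplus y_\rho$, fix the index $\rho$ and give $v_j$ odds $(2k)^{2z_j+1}$. Conditional on $v_j\ne\xi_j$, the odds of $v_j=1$ are $(2k)^{2(z_j-t_{ij})+1}$, so $v_j$ differs from $[z_j\ge t_{ij}]$ with probability less than $1/(2k)$. Conditional on all $k$ pairs differing, the output is thus the desired label with probability greater than $1/2$. It follows that $g_C>1/2$ when that label is 1, and $g_C<1/2$ when it is 0.

So $m=k(\log_2k+a)$ points are shattered. Since $\ell=k+o(k/\ln k)$ and $n=k+O(\ln k)$, the claimed bound is $k(\log_2k+2+17\log_2s+o(1))$. This is less than $m$ for large $k$. ∎

The cut-off $1/2$ is the one used in [13, Section 2]. For the cut-off 0 with real inputs, as in [13, Definition 5], take the OR of $C$ with a new input set to $-1$, which has real function $2g_C-1$. The circuit above may have exponential size, as the printed statement permits. We do not claim that the printed bound fails for the particular circuits of Theorem 3.
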